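\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}

\title{The Sharp Density of Discontinuities\\ in $k$-Winners-Take-All Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how far an input can move before a random $k$-Winners-Take-All ($k$-WTA) network must change its activation pattern. Consider a Gaussian layer with input dimension $m$ and sparsity ratio $\gamma$. Xiao, Zhong and Zheng proved that a width of order $\frac{m}{\gamma\beta}\log\frac{m}{\gamma\beta}$ makes every perpendicular perturbation of squared relative size $\beta$ change the pattern. We show that the necessary and sufficient width is of order
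\[
\frac{m}{\gamma\big(\sqrt{\beta\log(1/\gamma)}+\beta\log(1/\gamma)\big)}
\]
for all $m\ge2$, $\gamma\le1/2$ and $\beta<1$. We also find the optimal dependence on the failure probability. An extra factor $\log(e/\beta)$ covers all inputs at once. For $\gamma\le0.48$, we prove that depth cannot improve the bound: the linear region of an input has a radius of the same order at every depth. Outside that radius, about $\log\log k$ sufficiently wide layers replace a constant fraction of the winners.
\end{abstract}

\section{Introduction}

A $k$-WTA activation keeps the $k$ highest scores of a layer and discards the rest. When the set of winners changes, the output jumps. \citet{xiao} proposed this activation as an obstacle to gradient-based attacks. Their main theorem says that the jumps are dense: in a wide Gaussian layer, no input far in angle from a given $x$ has the same winners as $x$.

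For a fixed sparsity ratio, that theorem bounds the angle by $O(\sqrt{m\log l/l})$, where $m$ is the input dimension and $l$ is the width. It has no matching lower bound. It also requires more winners than input dimensions, and it treats one input and one layer. This leaves a basic question: \emph{how large are the linear regions of a random $k$-WTA network?}

\paragraph{Technical contribution I).}
We answer the question for one layer. Whenever $m$ is at most a small multiple of $k\log(l/k)$, the region of $x$ has angular radius of order
\begin{equation}\label{eq:law}
\frac{1}{\sqrt{\log(l/k)}}\cdot\min\Big\{\frac mk,\sqrt{\frac mk}\Big\}.
\end{equation}
For a fixed sparsity ratio this is $m/l$. When $k<m$ a second regime appears, because a perturbation can then raise all the winners together.

\paragraph{Technical contribution II).}
Each new layer adds boundaries, so one might expect depth to make the regions much smaller. We prove that it does not. For $k\le0.48\,l$, the radius has order \eqref{eq:law} at every depth, with constants independent of the depth. What depth increases is the number of winners replaced once the input has moved beyond this radius.

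\paragraph{Summary of results.}
Theorem~\ref{thm:width} gives the optimal width in the dense discontinuity theorem. Theorem~\ref{thm:uniform} treats all inputs at once, at a width smaller than the one previously required for a single input. Theorems~\ref{thm:depth} and~\ref{thm:amplify} treat deep networks. These results concern geometry at initialization. They do not imply adversarial robustness, and the $k$-WTA defense was broken by an adaptive attack \citep{tramer}.

\subsection{Related Work: Cells of Random Partitions}

The closest result is Theorem~1 of \citet{xiao}, which we recall in Section~\ref{sec:setup}. We know of no later improvement of it. \citet{dasgupta} study $k$-WTA with rows drawn from the sphere. They bound the diameter of the set on which one unit fires by a quantity of order $(k/l)^{1/(m-1)}$, which is small only when $l/k$ is exponential in $m$.

More is known when each score is compared with zero. The cell of a fixed point among $l$ Gaussian hyperplanes has radius $O(m/l)$ \citep{balcan}, and this rate is optimal \citep{long}. \citet{lybrand} bound such cells using the hyperplanes nearest to the point, an idea that we borrow in Lemma~\ref{lem:many}.

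Classical learning theory also applies to $k$-WTA. Two inputs with the same winners define two affine halfspaces that agree on all rows of the weight matrix. The VC bound of \citet{blumer} therefore leads to a radius of order $m\log(l/m)/(k\sqrt{\log(l/k)})$, provided $k\gtrsim m\log(l/m)$. So a nearly linear rate for large $k$ is within reach of standard tools. Our results remove both the factor $\log(l/m)$ and the restriction on $k$. They also identify the second regime and give matching lower bounds at every depth. Appendix~\ref{sec:other} discusses further work.

\section{$k$-Winners-Take-All Networks at Initialization}\label{sec:setup}

\paragraph{One layer.}
Throughout, $m\ge2$ and $1\le k\le l/2$. The sparsity ratio is $\gamma=k/l$, and we write $L=\log(1/\gamma)$. The \emph{activation pattern} $\A(z)$ of $z\in\R^l$ is the set of indices of its $k$ largest entries, with ties broken by index. The activation $\phi_k(z)$ sets all other entries to zero. The matrix $W\in\R^{l\times m}$ has i.i.d.\ centered Gaussian entries, and biases are zero. Patterns do not depend on the variance, so we take it to be one. The letters $c,C$ denote positive absolute constants that may change from line to line.

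\paragraph{The earlier bound.}
If $x'$ is a positive multiple of $x+\Delta x$ with $\Delta x\perp x$, then $\|\Delta x\|^2/\|x\|^2=\tan^2\angle(x,x')$. We call a nonzero $x'$ \emph{$\beta$-far} from $x$ if $\angle(x,x')\ge\arctan\sqrt\beta$. Let $s=m+\log(1/\delta)$. For $\gamma<0.48$, and conditionally on a bound for the row norms, \citet{xiao} show that
\begin{equation}\label{eq:old}
l\ge C\,\frac{s}{\gamma\beta}\log\frac{s}{\gamma\beta}
\end{equation}
ensures, with probability at least $1-\delta2^{-m}$, that no $\beta$-far input shares the pattern of $x$.

\paragraph{Deep networks.}
Let $W^{(1)}\in\R^{l\times m}$ and $W^{(2)},W^{(3)},\ldots\in\R^{l\times l}$ be independent Gaussian matrices. An input $x=x_0$ produces the vectors $x_j=\phi_k(W^{(j)}x_{j-1})$ and the patterns $A_j(x)=\A(W^{(j)}x_{j-1})$. The angular radius of its linear region at depth $n$ is
\[
R_n(x)=\sup\{\angle(x,x') : x'\ne0,\ A_j(x')=A_j(x)\text{ for all }j\le n\}.
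\]

\section{Understanding the Density of $k$-WTA Discontinuities}

We now state the results and explain the ideas behind them. Full proofs are in Appendix~\ref{sec:proofs}.

\paragraph{Optimal width.}
Our first theorem replaces \eqref{eq:old} by a condition that is sharp in every parameter.

\begin{theorem}[Optimal width for dense discontinuities]\label{thm:width}
Fix a nonzero $x\in\R^m$ and $\beta,\delta\in(0,1)$, and set
\[
l_*=\frac{m+\log(1/\delta)}{\gamma\,(\sqrt{\beta L}+\beta L)}.
\]
\begin{enumerate}
\item[(a)] If $l\ge Cl_*$, then with probability at least $1-\delta2^{-m}$, every $x'$ that is $\beta$-far from $x$ satisfies $\A(Wx')\ne\A(Wx)$.
\item[(b)] If $l\le cl_*$, then this event has probability less than $1-\delta2^{-m}$.
\end{enumerate}
\end{theorem}

To see where the bound comes from, note that consecutive scores near rank $k$ are about $1/(k\sqrt L)$ apart. When $k\gg m$, we pair a large multiple of $m$ of the weakest winners with as many of the strongest losers. Every direction favors the loser in some pair, so a step of order $m/(k\sqrt L)$ reverses that pair. When $k\ll m$, a unit step can raise the average winner by about $\sqrt{m/k}$. We must then look through $ke^{Cm/k}$ losers to find some that rise faster. They start about $m/(k\sqrt L)$ behind, so they catch up after a step of order $\sqrt{m/(kL)}$.

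\paragraph{All inputs at once.}
In Theorem~\ref{thm:width}, the point $x$ is fixed before the weights are drawn. One logarithmic factor removes this restriction.

\begin{theorem}[Every region is small]\label{thm:uniform}
Let $\beta,\delta\in(0,1)$ and suppose that
\[
l\ge C\,\frac{m\log(e/\beta)+\log(1/\delta)}{\gamma\,(\sqrt{\beta L}+\beta L)}.
\]
Then with probability at least $1-\delta$, no two inputs that are $\beta$-far from each other have the same activation pattern.
\end{theorem}

\paragraph{Does depth make the discontinuities denser?}
It does so by at most a constant factor. Define
\[
\rho(s)=\frac1{\sqrt L}\min\Big\{\frac sk,\sqrt{\frac sk}\Big\},
\]
so that $\rho(m)$ is the quantity in \eqref{eq:law}.

\begin{theorem}[The radius at every depth]\label{thm:depth}
Let $\gamma\le0.48$ and $m\le ckL$. Fix $x\ne0$ and $\eta\in(0,1)$. With probability at least $1-\eta-e^{-m}$,
\[
c\,\eta^4\rho(m)\le R_n(x)\le C\rho(m)\qquad\text{for all }n\ge1.
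\]
\end{theorem}

The winners are selected for their large response to $x$, while their response to a perpendicular direction is of ordinary size. As long as the patterns are held fixed, angles therefore contract geometrically with depth. We use this to describe all the patterns of $x$ with $O(m)$ bits, given the weights and a random point within angle $c\rho(m)$ of $x$. A region with so short a description typically fills an $e^{-O(m)}$ fraction of the cap around that point. Its radius must then be comparable to that of the cap.

\paragraph{What does depth change?}
Replacing $s$ winners rotates the output of a layer by at least about $\sqrt{s/k}$. This in turn replaces at least about $\sqrt{sk}$ winners of the next layer. Iterating gives the rapid reorganization of later layers that \citet{xiao} describe informally.

\begin{theorem}[Amplification outside the region]\label{thm:amplify}
Let $\gamma\le0.48$, $k\ge Cm\log^3l$ and $n=\lceil\log_2\log k\rceil+1$. Fix $x\ne0$. With probability at least $1-2e^{-m}$, every $x'\ne0$ with $\angle(x,x')\ge C\rho(m)$ satisfies $|A_n(x)\setminus A_n(x')|\ge ck$.
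\end{theorem}

\section{Conclusion}

We have found the optimal width for dense discontinuities in a Gaussian $k$-WTA layer, and shown that the resulting radius $\rho(m)$ persists at every depth. We have not shown that the factor $\log(e/\beta)$ in Theorem~\ref{thm:uniform} is necessary, and we have not optimized any constant. Trained weights remain outside the analysis.

\newpage
\appendix
\begin{center}
\Large\textbf{Supplementary Document}
\end{center}

\section{Other Related Work}\label{sec:other}

\paragraph{Regions and discontinuities.}
\citet{hanin} study the distance to the nearest region boundary in random ReLU networks. \citet{tran} estimate the volume of neighborhoods of the discontinuities of a top-$k$ router. Both concern nearby boundaries, whereas $R_n(x)$ measures the farthest point of a region. A recent preprint \citep{direction} studies the recovery of a direction from the indices of projections of largest magnitude. Contraction of small perturbations together with growth of larger ones is known in spiking and binary recurrent networks under the name \emph{flux tubes} \citep{monteforte,keup}. Theorems~\ref{thm:depth} and~\ref{thm:amplify} establish a similar picture for $k$-WTA.

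\paragraph{Proof techniques.}
As in \citet{xiao}, we split the weights along and across $x$ and look for a reversed pair near the threshold. Lemma~\ref{lem:rows}(a) is a counting version of the inradius bound for Gaussian polytopes of \citet{gluskin}. The second case of Theorem~\ref{thm:uniform} uses the net argument from Milman's proof of Dvoretzky's theorem. The proof of Theorem~\ref{thm:depth} is a local, source-coding version of the cell-counting bounds used in quantization \citep{goyal}.

\section{Theoretical Proofs}\label{sec:proofs}

\paragraph{Notation.}
Let $g$ be a standard Gaussian variable with density $\varphi$. Put $Q(t)=\Pr[g>t]$ and $H=-\log Q$. We write $u\asymp v$ when $cv\le u\le Cv$. The function $H$ is increasing and convex, and $H(g)$ is a standard exponential variable. By Mills' ratio, $H'(t)\ge t$, and $H'(t)\asymp\sqrt{H(t)}$ when $H(t)\ge1/3$. Define $\tau$ by $Q(\tau)=\gamma$ and put $\kappa=H'(\tau)$. Then
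\begin{equation}\label{eq:mills}
0\le\tau\le\kappa\asymp\sqrt L,\qquad (H^{-1})'\asymp L^{-1/2}\ \text{ on }[L/2,5L].
\end{equation}
We also use the function $\Psi(r)=k(\sqrt L\,r+Lr^2)$. It satisfies
\begin{equation}\label{eq:psi}
s\le\Psi(\rho(s))\le2s,\qquad \Psi(1)\le3kL,\qquad a^2\Psi(r)\le\Psi(ar)\le a\Psi(r)\quad(0<a\le1).
\end{equation}

Two published inequalities are needed. An $N\times d$ standard Gaussian matrix $Y$ satisfies \citep{davidson}
\begin{equation}\label{eq:norm}
\Pr\big[\|Y\|>\sqrt N+\sqrt d+t\big]\le e^{-t^2/2}.
\end{equation}
If $P_N$ is the empirical measure of $N$ independent samples from $P$, and a class $\mathcal B$ of sets has VC dimension at most $p\le N$, then \citep[combined with Sauer's lemma]{anthony}
\begin{equation}\label{eq:vc}
\Pr\big[\exists B\in\mathcal B: P(B)-P_N(B)>\varepsilon\sqrt{P(B)}\big]\le4(2eN/p)^pe^{-N\varepsilon^2/4}.
\end{equation}

\subsection{Upper Bounds on the Size of a Region}

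We begin with two lemmas on Gaussian samples.

\begin{lemma}[Spacing of the scores]\label{lem:scores}
Let $X_1>\dots>X_l$ be $l$ independent standard Gaussian variables in decreasing order, and let $\bar X$ be the mean of the first $k$.
\begin{enumerate}
\item[(a)] Let $1\le\nu\le k/12$ be an integer. With probability at least $1-Ce^{-c\nu}$,
\[
X_{k+j\nu}-X_{k+(j+1)\nu}\asymp\frac{\nu}{k\sqrt L}\qquad\text{for }j=-3,\dots,2.
\]
\item[(b)] Let $2\le b\le L/4$ and $N=\lceil ke^b\rceil$. Then $k+N\le l$, and with probability at least $1-Ce^{-ckb}$,
\[
\tau-Cb/\sqrt L\le X_{k+N}\le\bar X\le\tau+Cb/\sqrt L.
\]
\item[(c)] If $\gamma\le0.48$, then $X_k\ge c\,(k^{-1}\sum_{i\le k}X_i^2)^{1/2}$ with probability at least $1-Ce^{-ck}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The variables $U_i=H(X_i)$ are ordered standard exponentials. By R\'enyi's representation, $U_i-U_{i+1}=E_i/i$, where the $E_i$ are independent standard exponentials. The number of $U_i$ above $y\ge0$ is binomial with parameters $l$ and $e^{-y}$. A union bound and a Chernoff bound give, respectively,
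\begin{equation}\label{eq:order}
\Pr[U_i>\log(l/i)+a]\le e^{-(a-1)i},\qquad \Pr[U_i<\log(l/i)-0.02]\le e^{-ci}.
\end{equation}
The mean of $U_1,\dots,U_k$ is $\bar U=U_k+k^{-1}\sum_{i<k}E_i$. By \eqref{eq:order} and the Chernoff bound for exponentials,
\begin{equation}\label{eq:mean}
\Pr[\bar U>L+2b]\le2e^{-ckb}\qquad(b\ge2).
\end{equation}

(a) Recall that $L\ge\log2$. By \eqref{eq:order}, except with probability $2e^{-ck}$ we have
\[
U_{k+3\nu}\ge L-\log\tfrac54-0.02\ge L/2,\qquad U_{k-3\nu}\le L+\log\tfrac43+2\le5L.
\]
By \eqref{eq:mills}, each gap is then comparable to $1/(k\sqrt L)$ times a sum of $\nu$ of the $E_i$. Each such sum lies in $[\nu/2,2\nu]$ except with probability $2e^{-c\nu}$.

(b) We have $k+N\le2ke^b\le l$. By \eqref{eq:order} and \eqref{eq:mean}, $U_{k+N}\ge L-2b$ and $\bar U\le L+2b$ with the stated probability. Since $H^{-1}$ is concave, $\bar X\le H^{-1}(\bar U)$. Now use \eqref{eq:mills} and $\tau=H^{-1}(L)$.

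(c) With the stated probability, $U_k\ge L-0.02$ and $\bar U\le L+4$. Since $\log(1/0.48)-0.02>\log2=H(0)$, the first bound gives $X_k\ge c\sqrt L$. Since $t^2\le2H(t)$ for $t\ge0$, the second gives $\sum_{i\le k}X_i^2\le CkL$.
\end{proof}

\begin{lemma}[Large projections in every direction]\label{lem:rows}
There is an integer $K_0\ge e^4$ with the following property. Let $Y$ be an $N\times d$ standard Gaussian matrix with rows $Y_i$, and let $p$ be an integer with $d<p\le N$. Each statement below holds with probability at least $1-e^{-p}$.
\begin{enumerate}
\item[(a)] If $N\ge K_0p$, then for every unit $v$, at least $p$ rows have $Y_iv\ge\frac12\sqrt{\log(N/p)}$.
\item[(b)] For every unit $v$, fewer than $p$ rows have $|Y_iv|>4\sqrt{\log(eN/p)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $t=\frac12\sqrt{\log(N/p)}\ge1$. Each halfspace $\{y:\langle y,v\rangle\ge t\}$ has Gaussian measure $Q(t)\ge e^{-2t^2}=\sqrt{p/N}$. Halfspaces have VC dimension $d+1\le p$, so we may apply \eqref{eq:vc} with $\varepsilon=\sqrt{Q(t)}/2$. It shows that all these halfspaces contain at least $\sqrt{Np}/2\ge p$ rows, except with probability
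\[
4(2eN/p)^p\exp\big(-p\sqrt{N/p}/16\big).
\]
This is at most $e^{-p}$ when $K_0$ is large.

(b) Apply \eqref{eq:norm} with $t^2=4p\log(eN/p)$ to each of the at most $(eN/p)^p$ submatrices with $p$ rows. Except with probability $e^{-p}$, all of them have norm at most $4\sqrt{p\log(eN/p)}$. This implies the claim.
\end{proof}

In the next two lemmas, $x$ is a fixed unit vector. Put $X=Wx$, and let $Y$ be the restriction of $W$ to $x^\perp$. We relabel the rows so that $X_1>\dots>X_l$. The matrix $Y$ is still standard Gaussian and independent of $X$. All the comparisons below are strict, so the tie-breaking rule plays no role. Write $x'=ax+u$ with $u\perp x$, so that $W_ix'=aX_i+Y_iu$. If $\angle(x,x')\ge r$, then
\begin{equation}\label{eq:far}
a\le0\qquad\text{or}\qquad\|u\|\ge ar.
\end{equation}

\begin{lemma}[Layers with many winners]\label{lem:many}
There is $c_1\in(0,1)$ such that the following holds with probability at least $1-e^{-s}$ whenever $m\le s\le c_1k$. All nonzero $y,x'$ with $\angle(x,y)\le c\rho(s)^2$ and $\angle(x,x')\ge C\rho(s)$ satisfy $|\A(Wy)\setminus\A(Wx')|\ge s$.
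\end{lemma}

\begin{proof}
Write $\rho=\rho(s)=s/(k\sqrt L)$. Let $p=\lceil Ks\rceil$ and $\nu=2K_0p$, where $K\ge2$ is a large constant. Choose $c_1$ so that $\nu\le k/12$. Form the $\nu$ disjoint pairs $(i,j)$ with $k-3\nu<i\le k-2\nu$ and $j=i+5\nu$.

We apply Lemma~\ref{lem:scores}(a) to $X$ and Lemma~\ref{lem:rows}(b) to $Y$. We also apply Lemma~\ref{lem:rows}(a), with $2p$ in place of $p$, to the vectors $(Y_j-Y_i)/\sqrt2$. The total failure probability is at most $Ce^{-cp}\le e^{-s}$ for large $K$.

Consider $x'$ first. At least $2p$ pairs have $(Y_j-Y_i)u\ge\|u\|$. For these pairs,
\[
W_jx'-W_ix'\ge\|u\|-a(X_i-X_j),\qquad 0<X_i-X_j\le C'\rho.
\]
By \eqref{eq:far}, $W_jx'>W_ix'$ once $C>C'$. Call these pairs \emph{reversed}.

Next rescale $y$ so that $y=x+w$, with $w\perp x$ and $\|w\|\le2c\rho^2$. We have $\log(el/p)\le L+k/s\le C'/\rho^2$. So, apart from fewer than $p$ exceptional rows, $|Y_iw|\le C''c\rho$. For small $c$, this is less than half of each gap in Lemma~\ref{lem:scores}(a).

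At $y$, a nonexceptional row $i\le k-2\nu$ therefore beats every nonexceptional row of index at least $k-\nu$. Fewer than $k-\nu+p\le k$ other rows score at least as high, so $i\in\A(Wy)$. Similarly, a nonexceptional row $j>k+2\nu$ is beaten by at least $k+\nu-p\ge k$ rows, so $j\notin\A(Wy)$.

At least $p$ reversed pairs contain no exceptional row. A reversed pair cannot have both $i\in\A(Wx')$ and $j\notin\A(Wx')$. Hence each of these $p$ pairs meets $\A(Wy)\triangle\A(Wx')$. The two patterns have the same size, so $|\A(Wy)\setminus\A(Wx')|\ge p/2\ge s$.
\end{proof}

\begin{lemma}[Layers with few winners]\label{lem:few}
There is $c_2>0$ such that the following holds with probability at least $1-e^{-s}$ whenever $\max\{m,c_1k\}\le s\le c_2kL$. Every $x'\ne0$ with $\angle(x,x')\ge C\rho(s)$ satisfies $|\A(Wx)\setminus\A(Wx')|\ge k/2$. Moreover, $|\bar X-\tau|\le C\rho(s)^2\tau$.
\end{lemma}

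\begin{proof}
Put $b=Ks/k\ge Kc_1$, $N=\lceil ke^b\rceil$ and $p=\lceil kb\rceil$. For a large constant $K$ we have $b\ge2$, $p\ge\max\{m,k\}$ and $N/p\ge e^{b/2}\ge K_0$. Set $c_2=1/(4K)$, so that $b\le L/4$. In this range, $\rho(s)^2\asymp b/L$ and $\tau\asymp\sqrt L$.

Apply Lemma~\ref{lem:scores}(b), which gives the claim about $\bar X$. Apply Lemma~\ref{lem:rows}(a) to the rows $k+1,\dots,k+N$ of $Y$. Finally, by \eqref{eq:norm}, except with probability $e^{-2s}$ the first $k$ rows of $Y$ form a matrix of norm at most
\[
\sqrt k+\sqrt m+2\sqrt s\le\sqrt{kb}/9,
\]
again for large $K$. The total failure probability is at most $Ce^{-cKs}+e^{-2s}\le e^{-s}$.

Suppose that $S=\A(Wx)\cap\A(Wx')$ has at least $k/2$ elements. Let $\bar X_S,\bar Y_S,\bar W_S$ denote averages over $S$. The norm bound gives $\bar Y_Su\le\sqrt b\,\|u\|/6$. On the other hand, at least $k$ indices $j\in(k,k+N]$ have $Y_ju\ge\sqrt b\,\|u\|/3$. For each of them,
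\[
W_jx'-\bar W_Sx'\ge\frac{\sqrt b}{6}\|u\|-a(\bar X_S-X_j),\qquad
0<\bar X_S-X_j\le2(\bar X-X_{k+N})\le\frac{C'b}{\sqrt L}.
\]
By \eqref{eq:far}, $W_jx'>\bar W_Sx'$ when $C$ is large. So $k$ rows beat the lowest-scoring member of $S$ at $x'$. This contradicts $S\subseteq\A(Wx')$.
\end{proof}

Lemma~\ref{lem:many} with $y=x$ and Lemma~\ref{lem:few} together give the following.

\begin{theorem}[A counting version of Theorem~\ref{thm:width}(a)]\label{thm:count}
Fix $x\ne0$ and let $m\le s\le c_2kL$. With probability at least $1-e^{-s}$, every $x'\ne0$ with $\angle(x,x')\ge C\rho(s)$ satisfies
\[
|\A(Wx)\setminus\A(Wx')|\ge\min\{s,k/2\}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:width}(a)]
Let $s=m+\log(1/\delta)$. The hypothesis says that $\Psi(\sqrt\beta)\ge Ks$, for a constant $K$ that we may take large. By \eqref{eq:psi}, this gives $s\le3kL/K$ and $\sqrt\beta\ge\sqrt{K/2}\,\rho(s)$. Since $\arctan\sqrt\beta\ge\sqrt\beta/2$ and $e^{-s}\le\delta2^{-m}$, the result follows from Theorem~\ref{thm:count}.
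\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Choose $s$ so that $\rho:=\rho(s)=c_3\sqrt\beta$, where $c_3$ is a small constant. By \eqref{eq:psi},
\[
c_3^2\,\Psi(\sqrt\beta)/2\le s\le3c_3kL\le c_2kL.
\]
Take a net of the unit sphere with angular mesh $\varepsilon=c\rho^2$, where $c$ is as in Lemma~\ref{lem:many}. It can be chosen with at most $(C'/\beta)^m$ points. If the constant in the hypothesis is large, then $s\ge m$ and $(C'/\beta)^me^{-s}\le\delta$. So with probability at least $1-\delta$, the conclusion of Lemma~\ref{lem:many} or Lemma~\ref{lem:few}, whichever applies, holds at every net point. Let $y,x'$ be unit vectors with the same pattern. It suffices to prove $\angle(y,x')\le C\rho$ with $C$ independent of $c_3$.

\emph{Case 1 ($s\le c_1k$).} Take a net point $x$ within angle $\varepsilon$ of $y$. Lemma~\ref{lem:many} forces $\angle(x,x')<C\rho$, and the triangle inequality finishes this case.

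\emph{Case 2 ($s>c_1k$).} The mean of the $k$ largest entries of $Wz$ is $M(z)=\max_{|S|=k}\bar W_Sz$. Let $B=\max_{|S|=k}\|\bar W_S\|$. The function $M$ is $B$-Lipschitz, and its maximum on the sphere is $B$. Lemma~\ref{lem:few} gives $B\le\tau(1+C\rho^2)+\varepsilon B$. It also gives $M(z)\ge\tau(1-C\rho^2)-\varepsilon B$ for every unit $z$. If $z$ has pattern $S$, it follows that
\[
\cos\angle(z,\bar W_S)\ge M(z)/B\ge1-C\rho^2.
\]
Thus $y$ and $x'$ are both within angle $C\rho$ of the same vector $\bar W_S$.
\end{proof}

\subsection{Optimality of the Width}

Let $Z,G\in\R^l$ be independent standard Gaussian vectors, and let $Z_{(i)}$ be the $i$-th largest entry of $Z$. Define
\[
\Delta_i=\Big|Z_i-\frac{Z_{(k)}+Z_{(k+1)}}2\Big|,\qquad r_*=\frac1{4\kappa}<1.
\]

\begin{lemma}[Few scores lie near the threshold]\label{lem:margin}
If $f\ge0$ is nonincreasing on $(0,\infty)$ and $0<r\le r_*$, then
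\[
\E\sum_{i=1}^lf(\Delta_i/r)\le8k\kappa r\int_0^\infty f(z)e^{z/2}\,dz.
\]
\end{lemma}

\begin{proof}
Let $T_i$ be the $k$-th largest entry of $Z$ after $Z_i$ is removed. It is independent of $Z_i$. It equals $Z_{(k+1)}$ if $i$ is a winner and $Z_{(k)}$ otherwise, so $\Delta_i\ge|Z_i-T_i|/2$. Moreover $\E\,Q(T_i)=\gamma$, because $Q(T_i)$ is the $k$-th smallest of $l-1$ uniform variables.

For every $t$ we have $\varphi(t)\le\kappa Q(\min\{t,\tau\})$. For $t\le\tau$ this holds because $H'=\varphi/Q$ is increasing, and for $t\ge\tau$ it holds because $\varphi(t)\le\varphi(\tau)$. The logarithm of the right side is $\kappa$-Lipschitz in $t$. The density of $Z_i-T_i$ at $z$ is therefore
\[
\E\,\varphi(T_i+z)\le\kappa e^{\kappa|z|}\,\E[Q(T_i)+\gamma]=2\gamma\kappa e^{\kappa|z|}.
\]
Integrate $f(|z|/(2r))$ against this bound, sum over $i$, and use $2\kappa r\le1/2$.
\end{proof}

\begin{lemma}[Two inputs may keep the same pattern]\label{lem:two}
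For every $r>0$,
\[
P_r:=\Pr[\A(Z+rG)=\A(Z)]\ge e^{-C\Psi(r)}.
\]
\end{lemma}

\begin{proof}
Let $r\le r_*$. The pattern is unchanged if $r|G_i|<\Delta_i$ for all $i$. Put $f(z)=-\log\Pr[|g|<z]$, for which the integral in Lemma~\ref{lem:margin} is finite. By Jensen's inequality,
\[
P_r\ge\E\exp\Big(-\sum_if(\Delta_i/r)\Big)\ge e^{-Ck\kappa r}.
\]

Now let $r>r_*$, and put $t(r)=\frac12\log(1+r^2)$. The standard Gaussian vectors $Z$ and $(Z+rG)/\sqrt{1+r^2}$ have correlation $e^{-t(r)}$. Expand the indicator of each set $\{z:\A(z)=S\}$ in Hermite polynomials and sum over $S$. This gives $P_r=\sum_{j\ge0}w_je^{-jt(r)}$, where the weights $w_j\ge0$ sum to one and do not depend on $r$. By Jensen's inequality again,
\[
P_r\ge P_{r_*}^{\,t(r)/t(r_*)}\ge\exp(-Ckr^2/r_*^2)\ge e^{-C'\Psi(r)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}(b)]
With $s=m+\log(1/\delta)$, the hypothesis says that $\Psi(\sqrt\beta)\le cs$. Fix one $x'$ at angle $\arctan\sqrt\beta$ from $x$. For small $c$, Lemma~\ref{lem:two} shows that $x'$ has the pattern of $x$ with probability at least $e^{-s/2}>\delta2^{-m}$.
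\end{proof}

\subsection{Linear Regions of Deep Networks}

The next lemma bounds the length of a description of a pattern, given the scores of a nearby point.

\begin{lemma}[Predicting a pattern from nearby scores]\label{lem:code}
For each $r\in(0,1]$ there are probability distributions $q_r(\cdot\mid z)$, $z\in\R^l$, on the subsets of $\{1,\dots,l\}$ with the following property. If $X=Z\cos\theta+G\sin\theta$ with $0\le\theta\le\arctan r$, then
\[
\E\big[-\log q_r(\A(X)\mid Z)\big]\le C\Psi(r).
\]
\end{lemma}

\begin{proof}
\emph{Case 1 ($r\le r_*$).} Define
\[
q_r(S\mid Z)=\prod_{i\in S\triangle\A(Z)}e^{-\Delta_i/r}\Big/\prod_{i=1}^l\big(1+e^{-\Delta_i/r}\big).
\]
Let $D=\A(X)\triangle\A(Z)$. Among sets of size $k$, the set $\A(X)$ maximizes the sum of the entries of $Z+G\tan\theta$. Hence
\[
\sum_{i\in D}\Delta_i=\sum_{i\in\A(Z)}Z_i-\sum_{i\in\A(X)}Z_i\le r\sum_{i\in D}|G_i|.
\]
It follows that
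\[
\sum_{i\in D}\frac{\Delta_i}r\le\sum_{i\in D}\Big(2|G_i|-\frac{\Delta_i}r\Big)\le\sum_{i=1}^le^{2|G_i|}e^{-\Delta_i/r}.
\]
The expectation in the lemma is thus at most $C\,\E\sum_ie^{-\Delta_i/r}$. By Lemma~\ref{lem:margin}, this is at most $Ck\kappa r$.

\emph{Case 2 ($r>r_*$).} The function $F(t)=L-H(\min\{t,\tau\})$ is nonnegative, nonincreasing and $\kappa$-Lipschitz. Define
\[
q_r(S\mid Z)=\prod_{i\in S}e^{-2F(Z_i)}\Big/\prod_{i=1}^l\big(1+e^{-2F(Z_i)}\big).
\]
We have $\E e^{-2F(g)}=e^{-L}+\int_0^Le^{2(y-L)}e^{-y}\,dy\le2\gamma$. So the logarithm of the denominator has mean at most $2k$.

Write $Z=X\cos\theta+G'\sin\theta$, with $G'$ standard Gaussian and independent of $X$. Since $1-\cos\theta\le r^2$, we have $Z_i\ge\min\{X_i,\tau\}-r^2\tau-r|G'_i|$. For $i\in\A(X)$ this gives
\[
F(Z_i)\le F(X_{(k)})+\kappa^2r^2+\kappa r|G'_i|.
\]
Also $F\le Q/\gamma$, so $\E F(X_{(k)})\le k/((l+1)\gamma)\le1$. The expectation in the lemma is therefore at most $4k+2k(\kappa^2r^2+\kappa r)$. This is at most $C\Psi(r)$ because $\kappa r>1/4$.
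\end{proof}

\begin{lemma}[A fixed pattern contracts angles]\label{lem:contract}
There are absolute constants $\lambda<1$ and $l_0$ such that the following holds for $l\ge l_0$ and $\gamma\le0.48$. If $P$ is the projection onto the coordinates in $\A(Z)$ and $\xi=\|PG\|/\|PZ\|$, then $\E\sqrt\xi\le\lambda$.
\end{lemma}

\begin{proof}
Let $V=\|PZ\|^2/k$. Conditioning on $Z$ gives $\E\sqrt\xi\le\E V^{-1/4}$.

Let $k_0=\lfloor0.48\,l\rfloor$, and define $t_0>0$ by $Q(t_0)=0.48$. As $l\to\infty$, we have $Z_{(k_0)}\to t_0$ in probability. The mean square of the top $k_0$ entries tends in probability to
\[
\E[g^2\mid g>t_0]=1+t_0H'(t_0)=:1+2\alpha,\qquad\alpha>0.
\]
When $Z_{(k_0)}>0$, this mean square is at most $V$. So $\Pr[V<1+\alpha]\to0$, uniformly in $k\le k_0$.

Given $Z_{(k+1)}=t$, the top $k$ entries in random order are independent copies of $g$ conditioned on $g>t$. The quantity $\E[|g|^{-2/3}\mid g>t]$ is at most $\E|g|^{-2/3}/Q(1)$ for $t\le1$, and at most one for $t>1$. Convexity then gives $\E V^{-1/3}\le C$. By H\"older's inequality,
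\[
\E V^{-1/4}\le(1+\alpha)^{-1/4}+C\Pr[V<1+\alpha]^{1/4}.
\]
For large $l$, the right side is at most a constant less than one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Since $R_n\le R_1$, the upper bound follows from Theorem~\ref{thm:count} with $s=m$. For the lower bound, we show that each fixed $n$ satisfies
\begin{equation}\label{eq:goal}
\Pr[R_n(x)\ge c\eta^4\rho(m)]\ge1-3\eta.
\end{equation}
These events decrease with $n$, so their intersection obeys the same bound. Replacing $\eta$ by $\eta/3$ then proves the theorem. Note that the hypothesis $2\le m\le ckL\le cl$ ensures $l\ge l_0$ and $\rho(m)\le1$.

For a small constant $c_4$, put
\[
r=c_4\eta\rho(m),\qquad r_j=r\lambda^{2j},\qquad\theta=\eta^2(1-\lambda^2)r/4.
\]
By rotation invariance, the law of $R_n(x)$ does not depend on $x$. We may therefore draw $(x,y)$ uniformly from the pairs of unit vectors at angle at most $\theta$, independently of the weights. Send $y$ through the network using the patterns of $x$. That is, let $y_0=y$ and $y_j=P_jW^{(j)}y_{j-1}$, where $P_j$ projects onto the coordinates in $A_j(x)$.

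\emph{Step 1: $y_j$ stays close to $x_j$.} Almost surely $x_j\ne0$ for all $j$. Write
\[
\frac{y_j}{\|x_j\|}=a_j\frac{x_j}{\|x_j\|}+e_j,\qquad e_j\perp x_j.
\]
Let $v\perp x_{j-1}$ be a unit vector with $e_{j-1}=\|e_{j-1}\|v$. Given $x$, $y$ and the first $j-1$ layers, the vectors $X=W^{(j)}x_{j-1}/\|x_{j-1}\|$ and $G=W^{(j)}v$ are independent and standard Gaussian. We have
\[
\frac{y_j}{\|x_j\|}=a_{j-1}\frac{x_j}{\|x_j\|}+\|e_{j-1}\|\frac{P_jG}{\|P_jX\|}.
\]
So $\|e_j\|$ and $|a_j-a_{j-1}|$ are both at most $\|e_{j-1}\|\xi_j$, where $\xi_j=\|P_jG\|/\|P_jX\|$.

By Lemma~\ref{lem:contract}, $\lambda^{-j}\sqrt{\xi_1\cdots\xi_j}$ is a nonnegative supermartingale starting at one. By the maximal inequality, it never exceeds $1/\eta$, with probability at least $1-\eta$. On this event, $\|e_j\|$ and $|a_j-a_{j-1}|$ are at most $\theta\eta^{-2}\lambda^{2j}=(1-\lambda^2)r_j/4$. Since $a_0\ge3/4$, it follows that $a_j\ge1/2$ for all $j$. Thus all the events
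\[
\mathcal E_j=\{y_j\ne0,\ \angle(x_j,y_j)\le\arctan r_j\},\qquad j\ge0,
\]
hold together with probability at least $1-\eta$.

\emph{Step 2: the patterns of $x$ have a short description.} For a sequence $T=(S_1,\dots,S_n)$ of subsets, let $y_j^T$ be the result of sending $y$ through the first $j$ layers with the patterns $S_1,\dots,S_j$. Define
\[
q(T)=\prod_{j=1}^nq_{r_{j-1}}\Big(S_j\ \Big|\ W^{(j)}y^T_{j-1}/\|y^T_{j-1}\|\Big),
\]
using the uniform distribution for any factor with $y^T_{j-1}=0$. The $j$-th factor is a distribution on $S_j$ determined by $y$, the weights and $S_1,\dots,S_{j-1}$. So $q$ is a probability distribution determined by $y$ and the weights.

Let $T(x)=(A_1(x),\dots,A_n(x))$, and let $\ell_j\ge0$ be minus the logarithm of the $j$-th factor of $q(T(x))$. The event $\mathcal E_{j-1}$ is determined by $x$, $y$ and the first $j-1$ layers. Applying Lemma~\ref{lem:code} conditionally on these, and then \eqref{eq:psi}, we get
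\[
\E\sum_{j=1}^n\ell_j\mathbf 1(\mathcal E_{j-1})\le C\sum_{j\ge0}\Psi(r_j)\le C'c_4\eta m\le\eta(m-1)
\]
for small $c_4$. By Markov's inequality and Step~1, $q(T(x))\ge e^{-(m-1)}$ with probability at least $1-2\eta$.

\emph{Step 3: a short description forces a large region.} Let $\mu(T)$ be the probability that $T(x)=T$, given $y$ and the weights. The sequences with $\mu(T)<\eta q(T)$ have total $\mu$-mass at most $\eta$. So with probability at least $1-3\eta$,
\[
\mu(T(x))\ge\eta e^{-(m-1)}.
\]
Given $y$ and the weights, $x$ is uniform on a cap of radius $\theta$. The unit vectors with patterns $T(x)$ lie in a cap of radius $R_n(x)$. Therefore
\[
\mu(T(x))\le\frac{\int_0^{R_n(x)}\sin^{m-2}t\,dt}{\int_0^\theta\sin^{m-2}t\,dt}\le\Big(\frac{2R_n(x)}\theta\Big)^{m-1}.
\]
Together these give $R_n(x)\ge\eta\theta/(2e)\ge c\eta^4\rho(m)$, which proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:amplify}]
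Write the hypothesis as $k\ge Km\log^3l$. We first choose a small constant $a$, and then a large constant $K$. Let $s_1=m$ and $s_{j+1}=a\sqrt{ks_j}$, so that
\[
s_j=a^2k\Big(\frac{m}{a^2k}\Big)^{2^{1-j}}.
\]
This sequence increases and stays below $a^2k\le\min\{c_2kL,k/2\}$. It satisfies $s_2\ge a\sqrt K\,m\log^{3/2}l$ and $s_n\ge a^2k/e$.

Once the earlier patterns are fixed, the pattern of a layer is determined by the signs of $\binom l2$ linear forms on $\R^m$. These forms take at most $(2\binom l2+1)^m\le l^{2m}$ sign vectors, zeros included. So as $x'$ ranges over $\R^m$, the vectors $x'_j$ lie in at most $l^{2mj}$ subspaces of dimension at most $m$. These subspaces are determined by the first $j$ layers. Since $k>m$, almost surely any $k$ rows of the next layer are injective on each of them. By induction, $x'\ne0$ implies $x'_j\ne0$ for all $j$.

We now show by induction that every $x'$ with $\angle(x,x')\ge C\rho(m)$ has $|A_j(x)\setminus A_j(x')|\ge s_j$. For $j=1$, Theorem~\ref{thm:count} gives this except with probability $e^{-m}$.

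Suppose that it holds for $j$. Then $x'_j$ vanishes on at least $s_j$ of the winning coordinates of $x_j$. By Lemma~\ref{lem:scores}(c), except with probability $Ce^{-ck}$, every winning coordinate of $x_j$ is at least $c\|x_j\|/\sqrt k$. Hence, for small $a$,
\[
\angle(x_j,x'_j)\ge c\sqrt{s_j/k}\ge C\rho(s_{j+1}).
\]
Extend each of the subspaces above to a subspace of dimension $m+1$ containing $x_j$. Given the first $j$ layers, the restriction of $W^{(j+1)}$ to each of them is standard Gaussian. Apply Theorem~\ref{thm:count} to each restriction with $s=s_{j+1}\ge m+1$. This proves the claim for $j+1$, except with probability $l^{2mj}e^{-s_{j+1}}$.

Since $n\le C\sqrt{\log l}$, we have $2mn\log l\le s_2/2$ for large $K$. The total failure probability is at most $e^{-m}+n(Ce^{-ck}+e^{-s_2/2})\le2e^{-m}$.
\end{proof}

\end{document}
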